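# The Network Size Needed by Semi-Implicit Functional Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-implicit functional gradient flow (SIFG) moves particles by the difference between the target score and a learned score of the particles, after adding Gaussian noise of size $\sigma$. Its convergence guarantee requires a small average score error $\epsilon$ along the run, for which about $\sigma^{-d}$ network parameters are known to suffice. We determine, up to logarithms, how far this number can be reduced. In every fixed dimension $d\ge2$, denoising score matching needs $\sigma^{-(d-1)}\epsilon^{-1/2}$ parameters, and every possible training rule needs $\sigma^{-(d-2)}\epsilon^{-1}$, for $\epsilon$ between roughly $\sigma^2$ and a constant. The lower bounds allow unlimited data and apply to any architecture of the same metric entropy. They hold for strongly log-concave targets whose own score is approximated to squared error $\widetilde O(\sigma^2)$ by $7d$ parameters. Both bounds are attained under the tail assumption of the original analysis, the second by an over-relaxed form of score matching.

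## 1 Introduction

Much of Bayesian computation comes down to sampling from a density known up to normalization. Particle-based variational methods do this by transporting particles along an approximate gradient flow of the Kullback–Leibler (KL) divergence. The velocity can be represented by a kernel (Liu and Wang, 2016) or by a neural network (di Langosco et al., 2021; Cheng et al., 2023). SIFG, due to Zhang, Cheng and Zhang (2024), uses the network differently. It perturbs the particles with Gaussian noise of size $\sigma$, learns the score of the perturbed law by denoising score matching (DSM), and subtracts the result from the exact target score.

The convergence bound of Zhang et al. (2024, Theorem 4.7) contains the average squared score error along the run. For sub-Gaussian trajectories, their Corollary 4.14 makes this error at most $\epsilon$ with networks of size $\sigma^{-d}\,\mathrm{polylog}(1/\epsilon)$. Such networks can fit the score of *any* smoothed sub-Gaussian law, which looks wasteful. A Lipschitz target score can be approximated with about $\epsilon^{-d/2}$ parameters whatever $\sigma$ is (Yarotsky, 2017), and one might expect the same along a run started near the target.

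In this work, we show that the correct size lies between these two. Up to logarithms, for $\sigma^2\lesssim\epsilon\lesssim1$, it is as follows.

| Training rule | Necessary and sufficient network size |
|---|---|
| Denoising score matching | $\sigma^{-(d-1)}\epsilon^{-1/2}$ |
| Best possible rule | $\sigma^{-(d-2)}\epsilon^{-1}$ |

So $\sigma^{-d}$ cannot be improved at $\epsilon\approx\sigma^2$. At constant accuracy, DSM can save exactly one power of $\sigma$, and a different training rule can save exactly two.

The exponents have a heuristic explanation. A Lipschitz score can have $\sigma^{-d}$ independent ripples of height $\sigma$. Omitting them costs only $\sigma^2$ in squared error. But SIFG uses the exact target score, so each omitted ripple keeps pushing the particles. If the network can attend to only a fraction $p$ of the ripples at a time, their imprint on the particle score grows to $\sigma/p$. The squared error is then $\sigma^2/p^2$.

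The closest analyses concern score-based transport modeling (Boffi and Vanden-Eijnden, 2023). Ilin et al. (2025) bound its entropy dissipation in terms of the score loss, and control the training loss for over-parameterized networks. Huix et al. (2024) and Balasubramanian (2026) study related smoothed dynamics without a learned score. Lower bounds are known for the sample size of score estimation (Wibisono et al., 2024) and for the width of shallow score networks in diffusion models (Dogariu and Bruna, 2026). Zhou (2026) shows that diffusion samplers can amplify small score errors. These last three results measure score error under distributions fixed in advance. Here the training rule steers the distributions, so a lower bound must cover every trajectory that the networks can produce. We know of no earlier bound on network size of this kind.

Section 2 fixes the setting. Section 3 constructs the hard targets and the modified loss. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendix A.

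## 2 Background

**Notations.** The dimension $d\ge2$ is fixed, and $\Lambda=\log(1/\sigma)$. Positive constants $c,C$ depend only on $d$ and, where these occur, on the parameters $L,\beta$ below. All results hold for $\sigma$ below a threshold with the same dependence. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\Lambda$. We write $\gamma$ for the standard Gaussian density, $\xi\sim\gamma$, and $\mathcal Ku(z)=\mathbb E\,u(z+\sigma\xi)$.

### 2.1 Semi-Implicit Functional Gradient Flow

Let $\pi$ be the target and $s_\pi=\nabla\log\pi$. We study the iteration analyzed in Section 4 of Zhang et al. (2024). Given score estimates $f_0,\dots,f_{K-1}$, a *run* is the sequence
$$
\mu_{k+1}=(\mathrm{Id}+hv_k)_\#\mu_k,\qquad v_k=\mathcal Kw_k,\qquad w_k=s_\pi-f_k. \tag{2.1}
$$
The output at step $k$ is $X=Z+\sigma\xi$, with $Z\sim\mu_k$ independent of $\xi$. Its density is $q_k$, and its score is
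$$
s_k(x)=\nabla\log q_k(x)=-\sigma^{-1}\,\mathbb E[\xi\mid X=x]. \tag{2.2}
$$
With $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$ taken in $L^2(q_k)$, define
$$
\epsilon_k=\|f_k-s_k\|_k^2,\qquad I_k=\|s_k-s_\pi\|_k^2,\qquad E_k=\|w_k\|_k^2 .
$$
Thus $\epsilon_k$ is the score error and $I_k$ is the relative Fisher information of the output. By Jensen's inequality, $I_k$ dominates the squared Wasserstein gradient $\int|\mathcal K(s_k-s_\pi)|^2d\mu_k$ studied by Zhang et al.

A bar denotes an average over $0\le k<K$. We put $T=Kh$ and $H_0=\mathrm{KL}(\mu_0\|\pi)$. The following conditions are in force throughout.

**Assumption 2.1.** The score $s_\pi$ is $L$-Lipschitz and $|s_\pi(0)|\le L$. The law $\mu_0$ has a finite second moment and $H_0<\infty$. Each $f_k$ is measurable with values in $[-M,M]^d$, where $\sigma^{-1}\le M\le\sigma^{-4}$. The step size satisfies $h\le\sigma/(32\sqrt d\,M)$.

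### 2.2 Score Networks

A class $\mathcal S$ of vector fields has *capacity at most $D$* if it has a $\sigma^2$-net of size at most $e^D$ in the uniform norm on $[0,1]^d$.

For $N\ge7d$, let $\mathcal S_N$ be the class of ReLU networks with outputs in $[-M,M]^d$, depth at most $\Lambda^3$, width at most $N$, and at most $N$ nonzero parameters, each bounded by $e^{\Lambda^2}$. It contains the field $f^\circ$ obtained by clipping each coordinate of $-x$ to $[-M,M]$.

On the unit cube, networks with $S$ nonzero parameters, depth $L'$, width $W'$ and parameter bound $B\ge1$ have $\varepsilon$-entropy $O(SL'\log(L'W'B/\varepsilon))$ (Chen et al., 2022, Lemma 7). Hence $\mathcal S_N$ has capacity at most $N\Lambda^6$ when $N\le\sigma^{-d}$.

## 3 Hard Targets and Over-Relaxed Score Matching

### 3.1 Nearly Gaussian Targets

Let $\ell=1/\lfloor(\sigma\Lambda^4)^{-1}\rfloor$, so that $\ell\sim\sigma\Lambda^4$. Partition $[0,1]^d$ into $n=\ell^{-d}$ cubes $B_j$ of side $\ell$, with centers $x_j$. For a function $G$, write $G_j(x)=G((x-x_j)/\ell)$.

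Fix two distinct smooth probability densities $\chi^+,\chi^-$ supported in $(-1/4,1/4)^d$ such that
$$
\|\partial^\nu\chi^\pm\|_\infty\le C^{|\nu|+1}(\nu!)^2\quad\text{for every multi-index }\nu. \tag{3.1}
$$
Products of rescaled translates of the usual bump $e^{-1/(1-x^2)}\mathbf 1_{|x|<1}$ have this property. Put $\psi=\chi^+-\chi^-$ and $\kappa=1/(2\sup\|\nabla^2\psi\|_{\rm op})$. For $\theta\in\{-1,1\}^n$, define
$$
\pi_\theta\propto\gamma\,e^{W_\theta},\qquad W_\theta=\kappa\ell^2\sum_{j=1}^n\theta_j\psi_j .
$$
These targets satisfy
$$
\tfrac12\mathrm{Id}\preceq-\nabla^2\log\pi_\theta\preceq\tfrac32\mathrm{Id},\qquad |W_\theta|\le C\ell^2,\qquad|\nabla W_\theta|\le C\ell .
$$
If $\mu_0=\gamma$, then $H_0\le C\ell^4$ by Hoeffding's lemma. The single network $f^\circ$ then approximates both the initial score and the target score to squared error $O(\ell^2)$.

### 3.2 An Over-Relaxed Loss

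For $\alpha\ge1$, consider the loss
$$
\mathcal L_{\alpha,k}(f)=\mathbb E\,\big|f(X)+(\alpha-1)s_\pi(X)+\alpha\xi/\sigma\big|^2 .
$$
The case $\alpha=1$ is DSM. By (2.2), the loss differs by a constant from $\|f-s_k^\alpha\|_k^2$, where
$$
s_k^\alpha=s_\pi+\alpha(s_k-s_\pi).
$$
A larger $\alpha$ makes the network correct more strongly wherever it spends its parameters. We call a run *$\alpha$-trained on $\mathcal S_N$* if every $f_k\in\mathcal S_N$ minimizes $\mathcal L_{\alpha,k}$ over $\mathcal S_N$ to within $\sigma^2$.

## 4 Theoretical Analysis

### 4.1 Entropy Dissipation

Both directions use the following inequality. It is a discrete, semi-implicit form of the computation in Ilin et al. (2025), in which we keep the velocity term.

**Lemma 4.1.** For every run and every $1\le\alpha\le\sigma M$,
$$
0\le\frac{H_0}{T}+\frac1K\sum_{k<K}\langle s_k-s_\pi,w_k\rangle_k+\frac{\bar E}{4\alpha}+2\alpha L^2d\sigma^2 . \tag{4.1}
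$$
In particular,
$$
\bar I+\tfrac12\bar E\le\bar\epsilon+2H_0/T+4L^2d\sigma^2 . \tag{4.2}
$$

### 4.2 Lower Bounds

The main step says that a small class cannot keep both the velocity and the Fisher information small.

**Proposition 4.2.** There is $\eta=\eta(d)\in(0,1)$ with the following property. Let $\mathcal S$ have capacity at most $D$, and suppose that
$$
\ell^2\le E_*\le\eta^4,\qquad DE_*\le\eta^3\ell^{2-d}.
$$
For all but a fraction $e^{-n/16}$ of the $\theta$, no run with target $\pi_\theta$, estimates $f_k\in\mathcal S$ and $T\ge4\ell/\eta$ has both $\bar E\le E_*$ and $\bar I\le\eta^4$.

The proof is by compression. If the output stays smooth, the time average of the networks must cancel the ripples of $W_\theta$. Maurey's sampling argument (Pisier, 1981) then shows that $O(E_*/\ell^2)$ of the networks determine most of the $n$ signs. For most $\theta$, this description is too short.

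**Theorem 4.3.** There are $c,C>0$, depending only on $d$, such that the following holds. Let $\mathcal S$ have capacity at most $D$, where $1\le D\le c\ell^{-d}$. For all but a fraction $e^{-n/16}$ of the $\theta$, every run with target $\pi_\theta$, estimates $f_k\in\mathcal S$ and $T\ge\max\{C\ell,H_0/\ell^2\}$ satisfies these bounds.

(a) However the $f_k$ are chosen,
$$
\bar\epsilon\ \ge\ c\min\{1,\ \ell^{2-d}/D\}.
$$

(b) If $\epsilon_k\le\|f^\circ-s_k\|_k^2+\sigma^2$ for all $k$, then
$$
\min\{\bar\epsilon,\bar I\}\ \ge\ c\min\{1,\ \ell^{2-2d}/D^2\}.
$$

In (a), the training rule may know $\theta$ and the exact laws $\mu_k$, and may plan ahead. The hypothesis of (b) asks only that training do about as well as the fixed guess $f^\circ$, so it covers every $1$-trained run on $\mathcal S_N$. For $\mu_0=\gamma$ or $\mu_0=\pi_\theta$, the theorem applies at every horizon $T\ge C\ell$.

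Part (b) also concerns the quality of the samples. Starting from $\mu_0=\gamma$, we have $I_0=\widetilde O(\sigma^2)$. With fewer than $\sigma^{-(d-1)}/\mathrm{polylog}(1/\sigma)$ parameters, exact DSM raises the average Fisher information to at least a constant, and running longer does not remove this error.

### 4.3 Upper Bounds

**Assumption 4.4.** For a fixed $\beta\ge1$ and all $k<K$, we have $\int_{\|z\|_\infty>\Lambda^\beta}|z|^2\,d\mu_k\le\sigma^8$.

For small $\sigma$, this follows with $\beta=1$ from the sub-Gaussian Assumption 4.11 of Zhang et al. (2024), which is the hypothesis of their $\sigma^{-d}$ bound.

**Theorem 4.5.** There is $C_1=C_1(d,\beta)$ such that the following holds. Let
$$
\sigma^2\le p\le1,\qquad1\le\alpha\le p^{-1/2},\qquad N\ge p\,\sigma^{-d}\Lambda^{C_1},\qquad M\ge\alpha\Lambda/\sigma .
$$
Every run that is $\alpha$-trained on $\mathcal S_N$ and satisfies Assumption 4.4 obeys
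$$
\max\{\bar\epsilon,\bar I\}\le\frac{8H_0}{p\alpha T}+\frac{\Lambda^2\sigma^2}{p^2\alpha^2}.
$$

No convexity of the target is needed. The networks may be far too small to fit an arbitrary smoothed score. The proof only asks them to capture a fraction $p$ of $\|s_k-s_\pi\|_k^2$.

The comparison network uses random sparsification (Wangni et al., 2018) and a randomized telescoping sum (Rhee and Glynn, 2015). The factor $p^{-2}$ resembles the size of the accumulated residual in error-feedback optimization (Stich et al., 2018).

### 4.4 The Sharp Network Size

**Corollary 4.6.** Let $\sigma^2\Lambda^9\le\epsilon\le c$.

(i) Under Assumption 4.4, with $M$ as in Theorem 4.5 and $T\ge H_0/(\sigma\sqrt\epsilon)$, DSM achieves $\max\{\bar\epsilon,\bar I\}\le\epsilon$ with $N=\widetilde O(\sigma^{1-d}\epsilon^{-1/2})$. Over-relaxed training achieves this with $N=\widetilde O(\sigma^{2-d}\epsilon^{-1})$.

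(ii) To achieve $\bar\epsilon\le\epsilon$ on all the targets $\pi_\theta$, from $\mu_0=\gamma$ and at any horizon $T\ge C\ell$, DSM requires $N=\widetilde\Omega(\sigma^{1-d}\epsilon^{-1/2})$. Every rule requires $N=\widetilde\Omega(\sigma^{2-d}\epsilon^{-1})$.

(iii) The DSM bounds meet on the same runs with no tail assumption. Let $\mu_0=\gamma$, $M=\Lambda/\sigma$, $\ell\Lambda\le T\le2\ell\Lambda$ and $\sigma^{1-d}\le N\le\sigma^{-d}\Lambda^{-4d-7}$. For all but a fraction $e^{-n/16}$ of the $\theta$, every $1$-trained run on $\mathcal S_N$ with target $\pi_\theta$ has
$$
\bar\epsilon,\ \bar I=\widetilde\Theta\big(\sigma^{2-2d}/N^2\big).
$$

## 5 Conclusion

The network size that SIFG needs is governed by feedback between the approximation error and the particles, and can be far larger than the size needed for the target score. The lower bound uses the fact that the class is fixed before the target. It does not cover residual classes $s_\pi+\mathcal S$. Indeed, on the hard targets with $\mu_0=\gamma$, the choice $f_k=s_\pi$ keeps the error at $O(\ell^2)$. This gives a reason to let the network represent the velocity even when it is trained by denoising.

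Our results concern the population iteration (2.1) in fixed dimension, and do not address the number of particles. The upper bounds control time averages, and they pay for smaller networks with longer runs. We have not removed Assumption 4.4 at long horizons or optimized the logarithms.

## Appendix A. Proofs

### A.1 Entropy Dissipation: Proof of Lemma 4.1

We have $\nabla v_k(z)=\sigma^{-1}\mathbb E[w_k(z+\sigma\xi)\xi^\top]$. Bessel's inequality gives $\|\nabla v_k\|_F^2\le\sigma^{-2}\mathcal K|w_k|^2$. Applying the same bound to $f_k$ alone gives
$$
h\|\nabla v_k\|_{\rm op}\le hL+h\sqrt d\,M/\sigma\le\tfrac12 .
$$
So $\mathrm{Id}+hv_k$ is a Lipschitz diffeomorphism, and second moments stay finite.

For $\|A\|_{\rm op}\le1/2$, we have $-\log\det(\mathrm{Id}+A)\le-\operatorname{tr}A+\|A\|_F^2$. A change of variables and the Lipschitz bound on $s_\pi$ therefore yield
$$
\mathrm{KL}(\mu_{k+1}\|\pi)-\mathrm{KL}(\mu_k\|\pi)\le-h\,\mathbb E[s_\pi(Z)\cdot v_k(Z)+\nabla\cdot v_k(Z)]+2h^2\sigma^{-2}E_k .
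$$
By (2.2), $-\mathbb E\,\nabla\cdot v_k(Z)=\langle s_k,w_k\rangle_k$. Also,
$$
-\mathbb E[s_\pi(Z)\cdot v_k(Z)]=-\mathbb E[s_\pi(Z)\cdot w_k(X)]\le-\langle s_\pi,w_k\rangle_k+L\sigma\sqrt{dE_k}.
$$
Now use $L\sigma\sqrt{dE_k}\le E_k/(8\alpha)+2\alpha L^2d\sigma^2$ and $2h\sigma^{-2}\le1/(16\alpha)$. Summing over $k$ gives (4.1).

For (4.2), take $\alpha=1$ and use $2\langle s_k-s_\pi,w_k\rangle_k=\epsilon_k-I_k-E_k$. ∎

### A.2 Lower Bounds: Proof of Proposition 4.2 and Theorem 4.3

#### A.2.1 Main Lemmas

In this subsection $Z$ has an arbitrary law $\mu$, and $X=Z+\sigma\xi$ has density $q$. Put
$$
J=\int|\nabla\log q|^2q,\qquad\delta=\sigma(1+\sqrt J),\qquad t=\lceil\Lambda\rceil .
$$
The update acts on $\mu$, but we control only the regularity of $q$. The first lemma bridges this gap. Its recursion on derivatives is modeled on an argument of Jiang and Zhang (2009).

**Lemma A.1.** For $|\nu|\le t$, we have $\big\|\mathbb E[\xi^\nu\mid X]-\mathbb E\xi^\nu\big\|_{L^2}\le(30\Lambda^2)^{|\nu|}\delta$.

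*Proof.* Fix a unit vector $e$. With $\mathrm{He}_i$ the Hermite polynomials, set
$$
r_i=\sigma^i\partial_e^iq/q=(-1)^i\,\mathbb E[\mathrm{He}_i(e\cdot\xi)\mid X=\cdot\,],\qquad a_i=\|r_i\|_{L^2(q)} .
$$
Conditional Jensen, hypercontractivity and the Chernoff bound give
$$
a_i\le\sqrt{i!},\qquad\|r_i\|_{L^4(q)}\le3^{i/2}\sqrt{i!},\qquad\mathbb P(|r_1(X)|>\Lambda)\le2e^{-\Lambda^2/2}.
$$
Integrate the identity
$$
\sigma\partial_e(qr_{i-1}r_i)=q\,(r_i^2+r_{i-1}r_{i+1}-r_{i-1}r_ir_1).
$$
The left side integrates to zero, since $qr_{i-1}r_i$ and its derivative are integrable. For $i\le2t$, Hölder's inequality bounds the contribution of $\{|r_1|>\Lambda\}$ to the last term by $e^{O(\Lambda\log\Lambda)-\Lambda^2/8}\le\sigma^2$. Hence
$$
a_i^2\le a_{i-1}a_{i+1}+\Lambda a_{i-1}a_i+\sigma^2 .
$$
Let $a_i'=\max\{a_i,\sigma\}$ and $y_i=a_i'/a_{i-1}'$. It follows that $y_i\le y_{i+1}+2\Lambda$.

Suppose $y_i>10\Lambda^2$ for some $i\le t$. Then $y_{t+1},\dots,y_{2t}\ge5\Lambda^2$, so
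$$
a_{2t}'\ge\sigma(5\Lambda^2)^t\ge(5\Lambda^2/3)^t.
$$
This contradicts $a_{2t}'\le(2t)^t$. Since $a_1'\le\delta$, we conclude that $a_i\le(10\Lambda^2)^i\delta$ for $1\le i\le t$.

For $j\le t$, the expansion $x^j=\sum_i\binom ji\mathbb E[\xi_1^{j-i}]\,\mathrm{He}_i(x)$ now gives
$$
\big\|\mathbb E[(e\cdot\xi)^j\mid X]-\mathbb E(e\cdot\xi)^j\big\|_{L^2}\le(\sqrt j+10\Lambda^2)^j\delta\le(11\Lambda^2)^j\delta .
$$
By polarization, a monomial of degree $j$ equals $1/(2^jj!)$ times a signed sum of $2^j$ powers $(u\cdot\xi)^j$ with $|u|\le j$. This costs a factor $j^j/j!\le(30/11)^j$. ∎

Next fix a target $\pi_\theta$ and a field $f$ with values in $[-M,M]^d$. Put $g(x)=f(x)+x$, so that $w=s_{\pi_\theta}-f=\nabla W_\theta-g$, and let $v=\mathcal Kw$. Write $\mathcal A_j[u]=\ell^{-d}\int_{B_j}u\,dx$, and define
$$
Q_j^\pm=\ell^{-d}\!\int\chi_j^\pm\,d\mu,\qquad F_j^\pm=\ell^{-d}\!\int\nabla(\chi_j^\pm)\cdot v\,d\mu,\qquad\Gamma_j^\pm(u)=\mathcal A_j\big[\nabla(\mathcal K\chi_j^\pm)\cdot u\big].
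$$
Here $Q_j^\pm$ is a local particle density and $F_j^\pm$ is its rate of change. The functional $\Gamma_j^\pm$ depends on neither $\mu$ nor $\theta$, and it satisfies
$$
|\Gamma_j^\pm(u)|\le C\ell^{-1}\mathcal A_j[|u|]. \tag{A.1}
$$
For $\lambda\ge1$, let $[g]_\lambda$ be the pointwise projection of $g$ onto the centered ball of radius $\lambda$. Set
$$
Y_j^\pm=\Gamma_j^\pm(\nabla W_\theta-[g]_\lambda),\qquad\gamma_0=\min_{[0,1]^d}\gamma .
$$

**Lemma A.2.** There are numbers $\rho_j\ge\ell$ with $n^{-1}\sum_j\rho_j^2\le C\ell^2(1+J)$ such that, for either sign,
$$
\mathcal A_j\Big[\big(\sqrt q-(Q_j^\pm)^{1/2}\big)^2\Big]\le C\rho_j^2 . \tag{A.2}
$$
Let $b_j=\mathcal A_j[|g|^2q]+\lambda^2\rho_j^2$. Whenever $Q_j^\pm\ge\gamma_0/4$,
$$
\Big|\frac{F_j^\pm}{Q_j^\pm}-Y_j^\pm\Big|\le\frac{Cb_j}{\lambda\ell},\qquad|Y_j^\pm|^2\le\frac{Cb_j}{\ell^2}. \tag{A.3}
$$

*Proof.* **Step 1: replacing the posterior by a Gaussian.** Let $G$ be $\chi^\pm$ or one of its first partial derivatives. All of these satisfy (3.1), after increasing $C$. Put $\widetilde G_j(x)=\mathbb E[G_j(Z)\mid X=x]$.

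Expand $G_j(x-\sigma\xi)$ in $\xi$ to degree $t-1$. Since $\sigma/\ell\le\Lambda^{-4}$, the coefficient of $\xi^\nu$ is bounded by $C(C\Lambda^{-3})^{|\nu|}$, and the remainder by $C(C\Lambda^{-3}|\xi|)^t$. Comparing conditional and unconditional expectations gives $|\widetilde G_j-\mathcal KG_j|\le\Phi$ for a function $\Phi$ independent of $j$ and $G$. By Lemma A.1,
$$
\|\Phi\|_{L^2(q)}\le C\delta\sum_{i\ge1}(C/\Lambda)^i+C(C\Lambda^{-3}\sqrt t)^t\le C\delta .
$$
Set $u_j=\mathcal A_j[\sqrt q]$ and
$$
\rho_j^2=\ell^2+\mathcal A_j[(\sqrt q-u_j)^2]+\mathcal A_j[\Phi^2q].
$$
Poincaré's inequality on each cube gives the stated bound on $n^{-1}\sum_j\rho_j^2$. Moreover,
$$
\mathcal A_j\big[|\widetilde G_j\sqrt q-u_j\mathcal KG_j|^2\big]\le C\rho_j^2 . \tag{A.4}
$$

**Step 2: the local density.** Fix a sign and omit it. We have
$$
Q_j=\ell^{-d}\,\mathbb E\chi_j(Z),\qquad F_j=\ell^{-d}\,\mathbb E[\nabla(\chi_j)(Z)\cdot w(X)].
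$$
If $Z$ is in the support of $\chi_j$ and $X\notin B_j$, then $|\xi|\ge\Lambda^4/4$ and $|w(X)|\le C(M+|\xi|)$. So the event $X\notin B_j$ contributes at most $\ell^2$ to $Q_j$ or $F_j$. Similarly, $\mathcal A_j[\mathcal K\chi_j]=1-O(e^{-c\Lambda^8})$, while $u_j^2\le\sigma^{-d}$.

Applying (A.4) to $Q_j=\mathcal A_j[(\widetilde\chi_j\sqrt q)\sqrt q]+O(\ell^2)$ gives
$$
|Q_j-u_j^2|\le C\rho_j(u_j+\rho_j).
$$
Treating $u_j\ge\rho_j$ and $u_j<\rho_j$ separately, we get $|\sqrt{Q_j}-u_j|\le C\rho_j$. This proves (A.2). It also shows that (A.4) holds with $\sqrt{Q_j}$ in place of $u_j$.

**Step 3: the rate of change.** Suppose $Q_j\ge\gamma_0/4$, and let $y=\sqrt{q/Q_j}$. Since $|\nabla W_\theta|\le C\ell$ and $b_j\ge\rho_j^2\ge\ell^2$,
$$
\mathcal A_j[(y-1)^2]\le C\rho_j^2,\qquad\mathcal A_j[|yg|^2+|yw|^2]\le Cb_j .
$$
Apply (A.4) to the derivatives of $\chi$. Cauchy–Schwarz and $\rho_j\le\sqrt{b_j}/\lambda$ give
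$$
|F_j/Q_j-\Gamma_j^\pm(yw)|\le C\ell^{-1}\rho_j\sqrt{b_j}+C\ell^2\le Cb_j/(\lambda\ell).
$$
It remains to compare $yw$ with $\nabla W_\theta-[g]_\lambda$. First, $\mathcal A_j[|(y-1)\nabla W_\theta|]\le C\ell\rho_j\le Cb_j/\lambda$. Second, pointwise,
$$
|yg-[g]_\lambda|\le5|yg|^2/\lambda+8\lambda(y-1)^2 .
$$
For $y\ge1/2$, this follows from $|g|\le2|yg|$ and $|g-[g]_\lambda|\le|g|^2/\lambda$. For $y<1/2$, bound the left side by $|yg|+\lambda$.

With (A.1), these estimates prove the first part of (A.3). The second part follows from (A.1) and $|[g]_\lambda|\le|yg|+\lambda|y-1|$. ∎

We record two more facts. Let $\Gamma_j=\Gamma_j^+-\Gamma_j^-$. Since $\sigma/\ell\to0$, rescaling gives
$$
\theta_j\Gamma_j(\nabla W_\theta)=\kappa\int|\nabla\psi|^2+o(1)\ge c_0>0. \tag{A.5}
$$
Along a run with target $\pi_\theta$, we have $\|s_k+x\|_k\le\sqrt{I_k}+C\ell$. Also $\|s_k+x\|_k^2=J_k-2d+\|x\|_k^2$, where $J_k=\|s_k\|_k^2$. Therefore
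$$
J_k+\|x\|_k^2\le C(1+I_k). \tag{A.6}
$$

#### A.2.2 Proof of Proposition 4.2

Constants in this proof do not depend on $\eta$. We choose $\eta$ small and then $\sigma$ small. Put
$$
\lambda=\sqrt{E_*}/\ell\ge1,\qquad m=\lceil\lambda^2/\eta^2\rceil .
$$
Then $mD\le2\eta n\le n/16$.

**Step 1: a codebook.** Fix a $\sigma^2$-net of $\mathcal S$ of size at most $e^D$. To each $m$-tuple $f^{(1)},\dots,f^{(m)}$ from the net, associate the vector of signs of
$$
\frac1m\sum_{i=1}^m\Gamma_j\big([f^{(i)}+x]_\lambda\big),\qquad j=1,\dots,n,
$$
with $\operatorname{sign}0=1$. There are at most $e^{n/16}$ such codewords. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{-1,1\}^n$. So all but a fraction $e^{-n/16}$ of the $\theta$ are at distance more than $n/4$ from every codeword.

Fix such a $\theta$. Suppose that a run has $T\ge4\ell/\eta$, $\bar E\le E_*$ and $\bar I\le\eta^4$. We will find a codeword close to $\theta$. The quantities of Lemma A.2 now carry a time index $k$.

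**Step 2: a time window.** Let $\tau=\lceil\ell/(\eta h)\rceil$. Then $\ell/\eta\le\tau h\le2\ell/\eta$ and $K\ge2\tau$. For a starting index $k_0$, put $k_1=k_0+\tau$, and let $\operatorname{av}$ denote the average over $k_0\le k<k_1$.

If $k_0$ is uniform on $\{0,\dots,K-\tau-1\}$, the quantity
$$
\eta^{-4}(I_{k_0}+I_{k_1}+\operatorname{av}I_k)+E_*^{-1}\operatorname{av}E_k
$$
has mean at most $8$. Fix a window on which it is at most $8$. Lemma A.2, (A.6) and $\|g_k\|_k^2\le2E_k+C\ell^2$ give
$$
\frac1n\sum_j(\rho_{jk_0}^2+\rho_{jk_1}^2)\le C\ell^2,\qquad\frac1n\sum_j\operatorname{av}b_{jk}\le CE_* . \tag{A.7}
$$

**Step 3: most cells stay populated.** Call $j$ *good* if $\gamma_0/4\le Q_{jk}^\pm\le3$ for both signs and all $k_0\le k\le k_1$. The Gaussian log-Sobolev inequality gives
$$
\int(\sqrt{q_{k_0}}-\sqrt\gamma)^2\le\mathrm{KL}(q_{k_0}\|\gamma)\le\tfrac12\|s_{k_0}+x\|_{k_0}^2\le C\eta^4 .
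$$
Together with (A.2) and (A.7), this implies
$$
\frac1n\sum_j\big|(Q_{jk_0}^\pm)^{1/2}-\gamma(x_j)^{1/2}\big|^2\le C\eta^4 .
$$
For a fixed sign, the functions $\chi_j^\pm$ have disjoint supports. Also $\int|v_k|^2d\mu_k\le E_k$. Hence
$$
\frac1n\sum_j\sum_{k=k_0}^{k_1-1}|Q_{j,k+1}^\pm-Q_{jk}^\pm|\le\frac{C\tau h}{\ell}\operatorname{av}\sqrt{E_k}\le C\eta .
$$
By Markov's inequality, all but $C\eta n$ cells are good.

**Step 4: the average network cancels the ripples.** Taylor's formula, disjointness of the supports and $h\le\ell^2$ give
$$
Q_{j,k+1}^\pm-Q_{jk}^\pm=hF_{jk}^\pm+R_{jk}^\pm,\qquad\frac1n\sum_j|R_{jk}^\pm|\le Ch^2\ell^{-2}E_k\le ChE_k .
$$
When $1+y+z$ lies in a fixed compact subset of $(0,\infty)$, we have $|\log(1+y+z)-y|\le C(y^2+|z|)$. Apply this on a good cell with $y=hY_{jk}^\pm$. By (A.3) and $\lambda\ell=\sqrt{E_*}\le1$,
$$
\big|\log Q_{j,k+1}^\pm-\log Q_{jk}^\pm-hY_{jk}^\pm\big|\le Chb_{jk}/\sqrt{E_*}+C|R_{jk}^\pm| .
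$$
Sum over the window and subtract the two signs. At either endpoint, (A.2) gives $|\log Q_{jk}^+-\log Q_{jk}^-|\le C\rho_{jk}$. Writing $Y_{jk}=Y_{jk}^+-Y_{jk}^-$ and using (A.7), we obtain
$$
\frac1n\sum_{j\text{ good}}|\operatorname{av}Y_{jk}|\le\frac{C\ell}{\tau h}+C\sqrt{E_*}+CE_*\le C\eta . \tag{A.8}
$$

**Step 5: a few networks determine the signs.** Draw $k(1),\dots,k(m)$ independently and uniformly from $\{k_0,\dots,k_1-1\}$. By (A.3) and (A.7),
$$
\mathbb E\,\frac1n\sum_{j\text{ good}}\Big|\frac1m\sum_iY_{j,k(i)}-\operatorname{av}Y_{jk}\Big|^2\le\frac{CE_*}{m\ell^2}\le C\eta^2 .
$$
Fix a draw that meets this bound, and replace each $f_{k(i)}$ by a nearest net element $f^{(i)}$. Projection is $1$-Lipschitz, so by (A.1) each term changes by at most $C\sigma^2/\ell\le\eta$. With (A.8), this gives
$$
\frac1n\sum_{j\text{ good}}\Big|\Gamma_j(\nabla W_\theta)-\frac1m\sum_i\Gamma_j\big([f^{(i)}+x]_\lambda\big)\Big|\le C\eta .
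$$
By (A.5) and Step 3, the corresponding codeword differs from $\theta$ in at most $C\eta n$ coordinates. For small $\eta$, this contradicts Step 1. ∎

#### A.2.3 Proof of Theorem 4.3

Take $E_*=\min\{\eta^4,\eta^3\ell^{2-d}/D\}$. By decreasing the constant in $D\le c\ell^{-d}$, we can ensure $E_*\ge A\ell^2$ for a constant $A=A(d)$ as large as we wish. Outside the exceptional set of Proposition 4.2, every run in the theorem satisfies
$$
\bar I>\eta^4\quad\text{or}\quad\bar E>E_* . \tag{A.9}
$$
Since $H_0/T\le\ell^2$, inequality (4.2) gives
$$
\bar\epsilon\ge\bar I+\tfrac12\bar E-C\ell^2 . \tag{A.10}
$$
Thus $\bar\epsilon\ge E_*/4$, which proves (a).

For (b), integration by parts gives
$$
\|f^\circ-s_k\|_k^2-\|x+s_k\|_k^2=\int\big(|f^\circ|^2-|x|^2+2\nabla\cdot f^\circ+2d\big)q_k\le2\sum_{i=1}^d\mathbb P(|X_i|>M).
$$
The right side is at most $2\sigma^2\|x\|_k^2$. By (A.6) and the hypothesis of (b),
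$$
\epsilon_k\le I_k+C\ell\sqrt{I_k}+C\ell^2(1+I_k).
$$
Average this and insert it in (A.10). The leading terms $\bar I$ cancel, leaving
$$
\bar E\le C\ell\sqrt{\bar I}+C\ell^2(1+\bar I).
$$
If $\bar I\le\eta^4$, then (A.9) forces $\sqrt{\bar I}\ge cE_*/\ell$ once $A$ is large, with $c$ independent of $A$. In either case,
$$
\bar I\ge\min\{\eta^4,\ c^2E_*^2/\ell^2\}.
$$
For large $A$, (A.10) then gives $\bar\epsilon\ge\bar I/2$. Substituting the value of $E_*$ proves (b). ∎

### A.3 Upper Bounds: Proof of Theorem 4.5

**Lemma A.3.** Under the hypotheses of Theorem 4.5, for each $k<K$ there is $f\in\mathcal S_N$ with
$$
\|f-s_k^\alpha\|_k^2\le(1-p/2)\alpha^2I_k+C\Lambda\sigma^2/p .
$$

*Proof.* Omit the index $k$, and let $\Omega=[-2\Lambda^\beta,2\Lambda^\beta]^d$. Assumption 4.4 and the Gaussian tail bound give
$$
\int_{\Omega^c}(1+|x|^2)q\le C\sigma^8. \tag{A.11}
$$

**Step 1: a sparse comparison field.** Subdivide $\Omega$ dyadically, at levels $0,\dots,i_*$, until the side length lies in $(\sigma/(2\Lambda),\sigma/\Lambda]$. Then $i_*\le C\Lambda$ and $2^{i_*}\le8\Lambda^{\beta+1}/\sigma$. On each cube of level $i$, let $u_i$ equal the value of $s_\pi$ at the center. We have
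$$
|u_i-u_{i-1}|\le C\sigma2^{i_*-i},\qquad|u_{i_*}-s_\pi|\le C\sigma .
$$
For $i\ge1$, let $p_i$ be $\min\{1,p4^{i_*-i}\}$ rounded up to a multiple of $2^{-id}$. Independently for each level, let $U_i$ be the union of a uniformly chosen set of $p_i2^{id}$ cubes of that level. Put
$$
\tilde u=u_0+\sum_{i=1}^{i_*}p_i^{-1}\mathbf 1_{U_i}(u_i-u_{i-1}).
$$
At each point, $\tilde u$ has mean $u_{i_*}$. Each level contributes at most $C\sigma^2/p$ to its variance.

Independently, *mark* a uniformly chosen set of $\lceil p2^{i_*d}\rceil$ finest cubes. Let $f^*=s^\alpha$ on the marked cubes and $f^*=\tilde u$ on the others. Then
$$
\mathbb E\int_\Omega|f^*-s^\alpha|^2q\le(1-p)(\alpha\sqrt I+C\sigma)^2+\frac{C\Lambda\sigma^2}{p}\le\Big(1-\frac p2\Big)\alpha^2I+\frac{C\Lambda\sigma^2}{p}.
$$
Fix a realization that meets this bound. Since $d\ge2$, we have $4^{i_*-i}2^{id}\le2^{i_*d}$ and $p\sigma^{-d}\ge1$. So at most $p\sigma^{-d}\Lambda^{O(1)}$ cubes are chosen or marked.

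**Step 2: local approximation of the score.** Call a finest cube *heavy* if it contains a point $x_0$ with $q(x_0)\ge\sigma^9$. The other finest cubes have total mass at most $\sigma^8$.

On a heavy cube, let $V=(Z-x_0)/\sigma$, conditionally on $X=x_0$. Then
$$
\mathbb Ee^{|V|^2/2}=(2\pi\sigma^2)^{-d/2}/q(x_0)\le\sigma^{-d-9},
$$
so $\mathbb E\exp\big(|V|^2/(2(d+9)\Lambda)\big)\le3$ by Jensen's inequality. It follows that the entire function
$$
q(x_0+\sigma\zeta)/q(x_0)=e^{-\zeta\cdot\zeta/2}\,\mathbb Ee^{\zeta\cdot V}
$$
is within $1/2$ of $1$ for complex $|\zeta|\le c/\sqrt\Lambda$. Its logarithm is holomorphic and bounded there.

The cube lies in $|\zeta|\le\sqrt d/\Lambda$. Cauchy's estimates show that on the cube $|s|\le C\sqrt\Lambda/\sigma$, and that the Taylor polynomial of $s$ of degree $\lceil\Lambda\rceil$ has error at most $\sigma$. In the variable $\Lambda(x-x_0)/\sigma\in[-1,1]^d$, this polynomial has $O(\Lambda^d)$ coefficients, each bounded by $C\sqrt\Lambda/\sigma$.

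Multiplication on $[-2,2]^2$ can be approximated within $\varepsilon$ by a ReLU network with bounded weights and with depth and size $O(\log(1/\varepsilon))$ (Yarotsky, 2017, Proposition 3 and its proof). Compute each monomial by successive multiplications with $\varepsilon=\sigma^3$. This approximates $s$ within $2\sigma$ on the cube, using depth $O(\Lambda^2)$ and size $\Lambda^{O(1)}$.

Replacing $s_\pi$ by its central value, we obtain on each heavy cube $B$ a network $f_B$ within $C\alpha\sigma$ of $s^\alpha$. On these cubes we also have $\|s^\alpha\|_\infty\le M_0:=\alpha\Lambda/\sigma$.

**Step 3: assembling the network.** For a dyadic cube $B$, the function
$$
\omega_B(x)=\min\{1,\ \sigma^{-d-10}\operatorname{dist}_\infty(x,B^c)\}
$$
is a ReLU network of constant size. It equals $\mathbf 1_B$ except within distance $\sigma^{d+10}$ of the boundaries of the finest cubes. Since $q\le\sigma^{-d}$, this boundary layer has mass at most $\sigma^8$.

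Realize $\tilde u$ by replacing the indicator of each chosen cube with $\omega_B$. For every marked heavy cube $B$, on which $\tilde u$ has a constant value $\tilde u_B$, add the coordinatewise correction
$$
\max\big\{-\sigma^{-4}\omega_B,\ \min\{f_B-\tilde u_B,\ \sigma^{-4}\omega_B\}\big\}.
$$
This vanishes outside $B$. It equals $f_B-\tilde u_B$ where $\omega_B=1$, because $|f_B|+|\tilde u_B|\le\sigma^{-3}$ there. Finally, clip the output to $[-M_0,M_0]^d$ and call the result $f$.

After padding with identity layers, $f$ has depth $O(\Lambda^2)$, size $p\sigma^{-d}\Lambda^{O(1)}$ and parameters bounded by $\sigma^{-C}$. Hence $f\in\mathcal S_N$ for a suitable $C_1(d,\beta)$.

**Step 4: the error.** On heavy cubes, clipping cannot increase the distance to $s^\alpha$. So on those cubes, outside the boundary layer,
$$
|f-s^\alpha|^2\le|f^*-s^\alpha|^2+C\alpha^2\sigma^2 .
$$
The rest of $\mathbb R^d$ is a set $\mathcal R$ of mass $O(\sigma^8)$. By (2.2), $\int|s|^4q\le C\sigma^{-4}$. Cauchy–Schwarz and (A.11) give
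$$
\int_{\mathcal R}|f-s^\alpha|^2q\le C\alpha^2\int_{\mathcal R}\big(\Lambda^2\sigma^{-2}+|s|^2+|x|^2\big)q\le C\alpha^2\sigma^2 .
$$
Since $\alpha^2\le1/p$, the lemma follows from Step 1. ∎

*Proof of Theorem 4.5.* An $\alpha$-trained $f_k$ satisfies the bound of Lemma A.3 with a larger constant. Expanding the square of $s_k^\alpha-f_k=w_k+\alpha(s_k-s_\pi)$ gives
$$
2\alpha\langle s_k-s_\pi,w_k\rangle_k\le-E_k-\tfrac12p\alpha^2I_k+C\Lambda\sigma^2/p .
$$
Insert this in (4.1), multiply by $4\alpha$, and use $\alpha^2\le1/p$. The result is
$$
\bar E+p\alpha^2\bar I\le4\alpha H_0/T+C\Lambda\sigma^2/p .
$$
Both $\bar\epsilon$ and $\bar I$ are at most $2(\bar E+\bar I)\le2(\bar E+p\alpha^2\bar I)/(p\alpha^2)$. This proves the theorem. ∎

### A.4 Proof of Corollary 4.6

(i) Let $r=2\Lambda\sigma/\sqrt\epsilon\in[\sigma,1]$. Apply Theorem 4.5 with $(p,\alpha)=(r,1)$ for DSM and $(p,\alpha)=(r^2,1/r)$ for over-relaxed training. In both cases $p\alpha=r$, so the bound is at most $4\epsilon/\Lambda+\epsilon/4\le\epsilon$.

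(ii) Apply Theorem 4.3 with $D=N\Lambda^6$. For a small constant $c'$, part (b) gives $\bar\epsilon>\epsilon$ when $D\le c'\ell^{1-d}\epsilon^{-1/2}$, and part (a) does so when $D\le c'\ell^{2-d}\epsilon^{-1}$. Both ranges satisfy $D\le c\ell^{-d}$, since $\epsilon\ge\ell^2$.

(iii) For the target $\pi_\theta$, we have $v_k(z)=-z+\mathcal K(\nabla W_\theta-f_k)(z)$. Each particle therefore satisfies
$$
|z_k|\le|z_0|+CMT\le|z_0|+C\Lambda^6 .
$$
Since $z_0\sim\gamma$, Assumption 4.4 holds with $\beta=7$. Theorem 4.5, with $\alpha=1$, $p=N\sigma^d\Lambda^{-C_1}$ and $H_0\le C\ell^4$, gives the upper bound. Theorem 4.3(b), with $D=N\Lambda^6$, gives the lower bound. ∎
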